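# Indistinguishable Diagonal and Low-Rank Decompositions and the Optimality of Minimum Trace Factor Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*— The Frisch scheme asks us to split an $n\times n$ covariance matrix into a diagonal matrix and a positive semidefinite matrix of corank $k$. A method recovers a subspace if it does this correctly whenever the second matrix has that column space. Minimum trace factor analysis (MTFA) is now known to recover a uniformly random subspace down to codimension $2\sqrt n$, and no further. Counting parameters suggests that a better method could reach $\sqrt{2n}$.**

**We prove that no method, regardless of its running time, improves on the threshold of MTFA. Whenever $n\ge(1/4+\epsilon)k^2$, there are two random factor models, each with an exactly uniform column space, that are far apart in spectral norm and yet have the same covariance matrix with probability close to one. Their condition numbers can be bounded independently of the dimension. Moreover, every method recovers at most an $e^{-ck}$ fraction of subspaces. The proof plants a prescribed dual certificate in a Gaussian matrix by a small perturbation that preserves the Gaussian law.**

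## I. Introduction

Convex relaxations of rank minimization usually fail well before the number of unknowns reaches the number of equations. It is natural to regard this gap as the price of tractability, and to expect that unlimited computation would close it. We show that this expectation is wrong for minimum trace factor analysis in the random model of Saunderson, Parrilo and Willsky [1]. Recovery becomes impossible at the same threshold at which the relaxation fails.

### A. The Frisch scheme and minimum trace factor analysis

In the Frisch scheme [2], or factor analysis, a signal lying in a subspace $\mathcal U\subset\mathbb R^n$ is observed in independent noise with uncorrelated coordinates. The observed covariance is $X=D+L$, where $D$ is diagonal and $L\succeq0$ has column space $\mathcal U$. We write $k$ for the codimension of $\mathcal U$, which is the number of linear relations obeyed by the signal. MTFA [3] estimates the two parts by solving

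$$\min_{D,L}\ \operatorname{tr}L\quad\text{s.t.}\quad X=D+L,\ \ L\succeq0,\ \ D\text{ diagonal}.$$

The notion of success used for MTFA in [1], [4] makes sense for any procedure.

**Definition 1:** A *method* is a Borel map $\hat L$ from symmetric matrices to symmetric matrices. It may depend on $n$ and $k$, and need not be computable. A subspace $\mathcal U$ is *recoverable by $\hat L$* if $\hat L(D+L)=L$ for all diagonal $D$ and all $L\succeq0$ with column space $\mathcal U$.

### B. The gap between MTFA and the parameter count

Let $\mathcal U$ be uniformly (Haar) distributed. The probability that MTFA recovers $\mathcal U$ equals the probability that a centered ellipsoid passes through $n$ standard Gaussian points in $\mathbb R^k$ [1], [4]. It was conjectured in [1] that the threshold is $n\sim k^2/4$. Following an approximate version [5], the conjecture was proved in 2026 in several independent works, including [6], [7], [8]. For fixed $\epsilon>0$, the probability tends to one if $n\le(1/4-\epsilon)k^2$ and to zero if $n\ge(1/4+\epsilon)k^2$.

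On the other hand, a generic decomposition of corank $k$ is unique all the way to the Ledermann bound $n<\binom{k+1}2$ [9], [10]. This factor of two is noted in [1], and it leads to the problem we study.

**Problem 1:** For which pairs $(n,k)$ is there *some* method that recovers a uniformly distributed codimension $k$ subspace of $\mathbb R^n$ with probability tending to one?

### C. Geometric interpretation

Let the columns of $W\in\mathbb R^{n\times k}$ span $\mathcal U^\perp$. If a diagonal matrix $\Delta$ of trace zero satisfies $W^T\Delta W\succ0$, then no ellipsoid passes through the rows of $W$. Indeed, a fit $Y\succeq0$ would satisfy $\langle Y,W^T\Delta W\rangle=\operatorname{tr}\Delta=0$, forcing $Y=0$.

Such a certificate defeats MTFA, but says nothing about other methods. A second decomposition of corank $k$ arises when another matrix $W'$ completes it to a solution of

$$W^T\Delta W\succeq sI,\qquad W'^T\Delta W'\preceq-sI,\qquad W^T\Delta W'=0\tag{1}$$

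with $s>0$. Even this is not enough, because a method could reject $W'$ as atypical. We must be able to choose both matrices from any prescribed family that is not too small.

**Problem 2:** For which pairs $(n,k)$ do any two sets of $n\times k$ matrices of non-negligible Gaussian measure contain a pair $W,W'$ satisfying (1)?

### D. Our results

Our lower bounds use only well-scaled models. Let $\mathcal M_\kappa(\mathcal U)$ be the set of pairs $(D,L)$ such that $D$ is diagonal, $I\preceq D\preceq2I$, and $L$ is symmetric with column space $\mathcal U$ and nonzero eigenvalues in $[1/\kappa,1]$. We write $\|\cdot\|$ for the spectral norm.

**Definition 2:** Subspaces $\mathcal U,\mathcal U'$ are *$(\kappa,\theta)$-confusable* if there are $(D,L)\in\mathcal M_\kappa(\mathcal U)$ and $(D',L')\in\mathcal M_\kappa(\mathcal U')$ with

$$D+L=D'+L'\qquad\text{and}\qquad\|L-L'\|\ge\theta .$$

**Theorem 1:** Fix $\epsilon>0$. There are constants $c,C>0$, depending only on $\epsilon$, such that the following holds for all sufficiently large $k$, all $n\ge(1/4+\epsilon)k^2$, and all $\kappa\in[C,k]$. If $\mathcal R,\mathcal R'$ are Borel sets of codimension $k$ subspaces of $\mathbb R^n$, each of Haar measure at least $e^{-c\kappa}$, then some $\mathcal U\in\mathcal R$ and $\mathcal U'\in\mathcal R'$ are $(\kappa,c)$-confusable.

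The two corollaries below have the same hypotheses on $n,k,\kappa$.

**Corollary 1 (Optimality of MTFA):** Let $\hat L$ be any method and let $\mathcal U$ be uniformly distributed. With probability at least $1-e^{-c\kappa}$ there is $(D,L)\in\mathcal M_\kappa(\mathcal U)$ with $\|\hat L(D+L)-L\|\ge c/2$. In particular, $\mathcal U$ is recoverable by $\hat L$ with probability at most $e^{-ck}$.

Together with the positive half of [6], [7], [8], this solves Problem 1. The threshold is $k\sim2\sqrt n$, and MTFA attains it.

**Corollary 2 (Indistinguishable random models):** There are jointly distributed random models $(D,L)\in\mathcal M_\kappa(\mathcal U)$ and $(D',L')\in\mathcal M_\kappa(\mathcal U')$ such that each of $\mathcal U,\mathcal U'$ is exactly uniform and, with probability at least $1-e^{-c\kappa}$, we have $D+L=D'+L'$ and $\|L-L'\|\ge c$.

Choose one of these two models by a fair coin. Then any estimator, even a randomized one that knows their joint law, has error at least $c/2$ with probability at least $(1-e^{-c\kappa})/2$.

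With a larger condition number, which is $O(\sqrt n)$ near the threshold, the two models can disagree about essentially all of the linear relations. Here $\Pi_{\mathcal V}$ denotes orthogonal projection onto $\mathcal V$.

**Theorem 2:** Fix $\epsilon>0$. There are $c,C>0$ such that, for sufficiently large $k$ and $n\ge(1/4+\epsilon)k^2$, any two Borel sets of codimension $k$ subspaces of Haar measure at least $e^{-\sqrt k}$ contain a $(Cn/k,c)$-confusable pair with $\|\Pi_{\mathcal U^\perp}\Pi_{\mathcal U'^\perp}\|\le Ck^{-1/2}$.

These results are consistent with generic uniqueness. Below the Ledermann bound the ambiguous models form a null set. We show that nearly every column space carries such a model, and that no rule for choosing between decompositions avoids them. As in [1], it matters that $L$ may be any matrix with the given column space. We claim no lower bound for a particular prior such as independent Gaussian loadings.

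Some lower bound on $\kappa$ is also necessary. If $\kappa=1$ then $L$ is a projector, so $L_{ii}-L_{ii}^2=\sum_{j\ne i}X_{ij}^2$. This determines $L$ among projectors whose diagonal entries exceed $1/2$.

### E. Earlier work

The negative results of [5]–[8] concern one semidefinite program. To our knowledge, the only obstruction previously known for all methods was the parameter count. Our proofs do not use [5]–[8], and the infeasible half of the ellipsoid fitting theorem is the special case of Corollary 1 in which the method is MTFA.

The closest precedents concern semirandom graph models. Moitra, Perry and Wein [11] showed that an adversary can move the information-theoretic threshold for community detection, while semidefinite programming still works within a constant factor of it. Steinhardt [12] proved a lower bound of this kind for planted clique, tight up to logarithmic factors. In our setting the two thresholds agree, including the constant. The idea of planting a solution without changing the appearance of an instance is known as quiet planting [13]. We credit the analytic tools where they are used.

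### F. Outline

Section II turns a solution of (1) into two models with the same covariance. Section III constructs the planted certificate, and is where the constant $1/4$ enters. Section IV plants two opposite certificates, enforces the equation in (1), and proves the main results.

## II. Relating certificates and ambiguous decompositions

### A. Notation and standard facts

We may assume $\epsilon\le1$. Constants $c,C>0$ depend only on $\epsilon$ and may change from line to line, while numbered constants are fixed. Asymptotic notation refers to $k\to\infty$, and $k$ is always sufficiently large. A *Gaussian matrix* has independent $N(0,1)$ entries. We write $\|\cdot\|_F$ for the Frobenius norm, $S_+$ for the positive part of a symmetric matrix $S$, and $\Delta=\operatorname{diag}(\delta)$ for a vector $\delta$.

We use three standard facts [14], [15].

**Fact 1:** Let $V$ be an $N\times k$ Gaussian matrix with $N\ge k$. Then $\mathbb E\|V\|\le\sqrt N+\sqrt k$. Each of the events $\|V\|>\sqrt N+\sqrt k+u$ and $\sigma_{\min}(V)<\sqrt N-\sqrt k-u$ has probability at most $e^{-u^2/2}$.

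**Fact 2:** Let $(\sigma_i,u_i,u_i')$, $1\le i\le N$, be independent triples, where $N\ge k$, $|\sigma_i|\le1$, and each of $u_i,u_i'$ is standard Gaussian in $\mathbb R^k$. Dependence within a triple is allowed. For an absolute constant $C_0$, with probability $1-o(1)$,

$$\Big\|\sum_i\big(\sigma_iu_iu_i'^T-\mathbb E[\sigma_iu_iu_i'^T]\big)\Big\|\le C_0\sqrt{Nk}.$$

This follows from Bernstein's inequality and a union bound over pairs of points in a $1/4$-net of the sphere.

**Fact 3:** If a Borel set has standard Gaussian measure at least $e^{-a}/4$, with $a\ge1$, then a standard Gaussian vector is at Euclidean distance less than $6\sqrt a$ from it with probability at least $0.99$.

### B. A deterministic condition

**Proposition 1:** Suppose $W,W'\in\mathbb R^{n\times k}$ and a diagonal matrix $\Delta$ satisfy (1) with $s>0$. Put

$$b=\max\{\|\Delta W\|,\|\Delta W'\|\},\qquad\rho=\|W-W'\|,\qquad\Lambda=\|\Delta\|+b^2/s.$$

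Then $\ker W^T$ and $\ker W'^T$ are $\big(8\Lambda\rho^2/s,\ \|\Delta\|/(4\Lambda)\big)$-confusable.

*Proof:* Let $S=W^T\Delta W$ and $S'=-W'^T\Delta W'$, and define

$$M=\Delta WS^{-1}W^T\Delta,\qquad M'=\Delta W'S'^{-1}W'^T\Delta .$$

Both matrices lie between $0$ and $(b^2/s)I$. Let $\Pi$ project onto the orthogonal complement of the columns of $W$ and $W'$. By (1), the matrix $T=\Delta-M+M'$ annihilates $W$ and $W'$. Hence $T=\Pi T\Pi$, and also $\|T\|\le\Lambda$. Set

$$L=M'+3\Lambda\Pi,\qquad L'=L+\Delta=M+T+3\Lambda\Pi\succeq M+2\Lambda\Pi .$$

Then $LW=0$, $L'W'=0$, and $\|L\|,\|L'\|\le4\Lambda$.

Write any $z\in\mathbb R^n$ as $Wx+W'y+w$ with $w=\Pi z$. We have

$$z^TM'z=\|-S'^{1/2}y+S'^{-1/2}W'^T\Delta w\|_2^2\ge\tfrac s2\|y\|_2^2-\Lambda\|w\|_2^2,$$

so $z^T(M'+2\Lambda\Pi)z\ge\frac s2\|y\|_2^2+\Lambda\|w\|_2^2$. The squared distance from $z$ to the column space of $W$ is at most

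$$\|(W'-W)y+w\|_2^2\le\rho^2\|y\|_2^2+\|w\|_2^2.$$

Since $S=W^T\Delta(W-W')$, we have $s\le b\rho$, and so $s/\rho^2\le\Lambda$. Therefore the kernel of $L$ is exactly the column space of $W$, and its other eigenvalues are at least $s/(2\rho^2)$. The same argument applied to $M+2\Lambda\Pi$ gives the corresponding statement for $L'$ and $W'$.

The required models are $\big(\frac32I,\ \frac{L}{4\Lambda}\big)$ and $\big(\frac32I-\frac{\Delta}{4\Lambda},\ \frac{L'}{4\Lambda}\big)$. ∎

## III. Planting a certificate

In this section we show that a random vector $\delta$ can be made a certificate for an independent Gaussian matrix $G$. The perturbation has norm $O(\sqrt k)$, whereas $\|G\|$ is of order $k$, and the perturbed matrix is again exactly Gaussian.

**Proposition 2:** There are an integer $N\in[k^2/4,(1/4+\epsilon/2)k^2]$ and a random triple $(\delta,G,V)$, with $\delta\in\mathbb R^N$, such that:

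1. $G$ and $V$ are $N\times k$ Gaussian matrices, and $G$ is independent of $\delta$;
2. $\delta$ and $-\delta$ have the same law, $\|\delta\|_\infty\le C$, and $\mathbb E(\operatorname{tr}\Delta)^2\le Ck^2$;
3. with probability at least $0.9$, $\|V-G\|\le C\sqrt k$ and $V^T\Delta V\succeq ck^{3/2}I$.

We first find an approximate certificate whose error is small in trace. We then make the error small in Frobenius norm, and finally remove it using a few more rows.

### A. Approximate certificates

Let $N_1=\lceil(1+\epsilon)k^2/4\rceil$, so that $N_1\le k^2$. Call $\mathcal D\subset\mathbb R^{N_1}$ *balanced* if it consists of all coordinate permutations of one vector and $\mathcal D=-\mathcal D$. Every $\delta$ in a balanced set has $\sum_i\delta_i=0$. For $c_0>0$ define

$$\mathcal E(\delta,V)=\operatorname{tr}\big(c_0I-k^{-3/2}V^T\Delta V\big)_+=\max_{0\preceq Y\preceq I}\big\langle Y,\ c_0I-k^{-3/2}V^T\Delta V\big\rangle.\tag{2}$$

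**Lemma 1:** There are constants $c_0,K>0$ and balanced sets $\mathcal D\subset[-K,K]^{N_1}$ with $\log|\mathcal D|\le Kk^2$ such that, for an $N_1\times k$ Gaussian matrix $V$,

$$\mathbb E\min_{\delta\in\mathcal D}\mathcal E(\delta,V)=o(k).$$

As in [5], we compare with a model in which the rank-one matrices are replaced by symmetric Gaussian matrices. The comparison uses the interpolation method for min-max statistics, as developed in [16].

*Proof:* *Step 1: A certificate in the comparison model.* Let $\Gamma_1,\dots,\Gamma_{N_1}$ be independent symmetric $k\times k$ matrices, each $\sqrt2$ times a standard Gaussian vector for the Frobenius inner product. Put $\Gamma(y)=\sum_iy_i\Gamma_i$.

Gordon's inequality [17] states that if $A$ is a Gaussian matrix with $N_1$ rows and $\mathcal T$ is a closed subset of the unit sphere with Gaussian width $w$, then

$$\min_{z\in\mathcal T}\|Az\|_2\ge\sqrt{N_1-1}-w-u$$

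with probability at least $1-e^{-u^2/2}$. Take $\mathcal T=\{Y\succeq0:\|Y\|_F=1\}$. For a standard symmetric Gaussian matrix $Z$, symmetry gives $w^2\le\mathbb E\|Z_+\|_F^2=k(k+1)/4$. So with probability $1-o(1)$, all $Y\succeq0$ satisfy

$$\|\Gamma^*(Y)\|_2\ge ck\|Y\|_F\ge c\sqrt k\operatorname{tr}Y.$$

By the minimax theorem,

$$\max_{\|y\|_2\le\sqrt{N_1}}\lambda_{\min}(\Gamma(y))=\sqrt{N_1}\min_{Y\succeq0,\ \operatorname{tr}Y=1}\|\Gamma^*(Y)\|_2 .$$

We can therefore fix $c_0>0$ and choose $y=y(\Gamma)$ with $\|y\|_2=\sqrt{N_1}$ such that $\Gamma(y)\succeq4c_0k^{3/2}I$ with probability $1-o(1)$.

*Step 2: Rounding.* Given $\eta\in(0,1/2]$, choose an odd step function $r$ with finitely many values such that $\mathbb E(r(g)-g)^2<\eta^2/4$ for $g\sim N(0,1)$. Let $\mathcal D$ consist of the vectors in which each nonzero value $x$ of $r$ occurs $\lfloor N_1\mathbb P(r(g)=x)\rfloor$ times and all other entries are zero. This set is balanced and satisfies the stated bounds for some $K=K(\eta)$. By the law of large numbers, a uniform point on the sphere of radius $\sqrt{N_1}$ is within $\eta\sqrt{N_1}$ of $\mathcal D$ with probability $1-o(1)$.

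Let $O$ be an independent Haar orthogonal matrix, and let $\delta$ be the point of $\mathcal D$ nearest to $Oy$. Write $O^T\delta=\alpha y+e$ with $e\perp y$. With probability $1-o(1)$ we have $\alpha\ge1/2$ and $\|e\|_2\le\eta k$.

Given $\Gamma$, the law of $e$ is invariant under orthogonal maps fixing $y$. Hence $e=\|e\|_2u$, where $u$ is conditionally uniform on the unit sphere of $y^\perp$. Projecting an independent standard Gaussian vector $g\in\mathbb R^{N_1}$ onto $y^\perp$ and using Jensen's inequality gives

$$\mathbb E\|\Gamma(u)\|\le\frac{\mathbb E\|\Gamma(g)\|}{\sqrt{N_1-2}}\le C_1\sqrt k,$$

with $C_1$ absolute. Fix $\eta=\min\{1/2,c_0/(3C_1)\}$. By Markov's inequality, $\Gamma(O^T\delta)\succeq c_0k^{3/2}I$ with probability at least $2/3-o(1)$.

The maps $\Gamma\circ O^T$ and $\Gamma$ have the same law, so

$$f(\Gamma)=\min_{\delta\in\mathcal D}\operatorname{tr}\big(c_0I-k^{-3/2}\Gamma(\delta)\big)_+$$

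vanishes with probability at least $1/2$. Its Euclidean Lipschitz constant is at most $\sqrt k\cdot k^{-3/2}\cdot K\sqrt{N_1}\le K$. The Gaussian Poincaré inequality gives $\frac12(\mathbb Ef)^2\le\operatorname{Var}f\le2K^2$. Thus $\mathbb Ef\le2K$.

*Step 3: Comparison.* Let $\mathcal Y$ be a $k^{-2}$-net of $\{0\preceq Y\preceq I\}$ in spectral norm, with $\log|\mathcal Y|=O(k^2\log k)$. Restricting the maximum in (2) to $\mathcal Y$ changes it by at most $k^{-2}$ times the nuclear norm of the matrix involved. By the triangle inequality over the $N_1$ summands, this changes $\mathbb E\min_\delta\mathcal E$ and $\mathbb Ef$ by $O(1)$.

Take $V$ and $\Gamma$ independent. For $p=(\delta,Y)\in\mathcal D\times\mathcal Y$ and $t\in[0,1]$, put

$$\xi_p=\langle Y,V^T\Delta V\rangle,\qquad\zeta_p=\langle Y,\Gamma(\delta)\rangle,\qquad x_p(t)=c_0k^{3/2}\operatorname{tr}Y-\sqrt t\,\xi_p-\sqrt{1-t}\,\zeta_p .$$

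For $\lambda>0$ let

$$\Psi(x)=-\frac1\lambda\log\sum_{\delta}\Big(\sum_Ye^{\lambda x_{\delta,Y}}\Big)^{-1}.$$

This differs from $\min_\delta\max_Yx_{\delta,Y}$ by at most $\lambda^{-1}\log(|\mathcal D||\mathcal Y|)$. Direct differentiation gives $\sum_{p,p'}|\partial_p\partial_{p'}\Psi|\le4\lambda$.

We have $\xi_p=\langle V,\Delta VY\rangle$, and the vector field $V\mapsto\Delta VY$ has divergence $\operatorname{tr}\Delta\operatorname{tr}Y=0$. Gaussian integration by parts therefore gives $\mathbb E[\xi_p\phi(V)]=\mathbb E\langle\Delta VY,\nabla\phi(V)\rangle$. Also $\nabla\xi_{p'}=2\Delta'VY'$ and $\mathbb E\zeta_p\zeta_{p'}=2\langle\delta,\delta'\rangle\langle Y,Y'\rangle$. Writing $v_i$ for the rows of $V$, we obtain

$$\frac{d}{dt}\mathbb E\Psi(x(t))=\sum_{p,p'}\mathbb E\Big[\partial_p\partial_{p'}\Psi(x(t))\sum_i\delta_i\delta_i'\langle YY',v_iv_i^T-I\rangle\Big].$$

Since $\|YY'\|_F\le\sqrt k$, the absolute value of this derivative is at most $4\lambda K^2$ times

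$$\mathbb E\sup_{\|A\|_F\le\sqrt k}\sum_i|\langle A,v_iv_i^T-I\rangle|\le N_1\sqrt{2k}+4\sqrt k\sqrt{N_1k(k+1)}=O(k^{5/2}).$$

The first term bounds the mean for fixed $A$. The second follows from symmetrization and contraction [15], together with $\mathbb E\|v_iv_i^T-I\|_F^2=k(k+1)$.

Take $\lambda=k^{-1/4}$, integrate over $t$, and divide by $k^{3/2}$. This gives $\mathbb E\min_\delta\mathcal E\le\mathbb Ef+O(k^{3/4}\log k)=o(k)$. ∎

### B. Smoothly chosen certificates

A small value of $\mathcal E$ still allows a few large negative eigenvalues. We exclude them by making $\delta$ depend smoothly on $V$. The next lemma shows that $V$ is then close to a matrix independent of $\delta$. It is a spectral norm version of a known bound on the Kantorovich distance (see, e.g., [18]).

**Lemma 2:** Let $V$ be an $N\times k$ Gaussian matrix. Draw $\delta$ from a finite set with probabilities $\pi(\delta\mid V)>0$ that are locally Lipschitz in $V$ and satisfy $\|\nabla_V\log\pi(\delta\mid V)\|\le\ell\|V\|$ almost everywhere. Then, on an enlarged probability space, there is a Gaussian matrix $G$ independent of $\delta$ with

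$$\mathbb E\|V-G\|\le\ell(\sqrt N+\sqrt k).$$

*Proof:* Given $\delta$, the matrix $V$ has density $f=\pi(\delta\mid\cdot)/\mathbb P(\delta)$ with respect to Gaussian measure. Let $\phi$ be 1-Lipschitz for the spectral norm, so that $\nabla\phi$ has nuclear norm at most one. Let $Z,Z'$ be independent Gaussian matrices. The Gaussian covariance identity [19] gives

$$\begin{aligned}\mathbb E[\phi(V)\mid\delta]-\mathbb E\phi(Z)&=\int_0^1\mathbb E\big\langle\nabla f(Z),\nabla\phi(tZ+\sqrt{1-t^2}Z')\big\rangle\,dt\\&\le\mathbb E\|\nabla f(Z)\|\le\ell\,\mathbb E\big[\|V\|\mid\delta\big].\end{aligned}$$

By Kantorovich–Rubinstein duality [20], for each $\delta$ we can couple the conditional law of $V$ with a Gaussian matrix $G$ at expected spectral distance at most this bound. The conditional law of $G$ does not depend on $\delta$. Now average over $\delta$ and use Fact 1. ∎

We obtain smoothness by sampling from a Gibbs distribution, as in the exponential mechanism of differential privacy [21].

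**Lemma 3:** For every $\omega>0$ there is a constant $C_\omega$ such that, for large $k$, there is a triple $(\delta,G,V)$ with the following properties. The vector $\delta$ is uniform on $\mathcal D$. Both $G$ and $V$ are $N_1\times k$ Gaussian matrices, and $G$ is independent of $\delta$. With probability at least $0.95$, the matrix $P=(c_0I-k^{-3/2}V^T\Delta V)_+$ satisfies

$$\|V-G\|\le C_\omega\sqrt k,\qquad\|P\|\le C_\omega,\qquad\|P\|_F\le\omega\sqrt k.\tag{3}$$

*Proof:* Given a Gaussian matrix $V$ and $\beta\ge1$, draw $\delta\in\mathcal D$ with probability

$$\pi_\beta(\delta\mid V)=e^{-\beta k\mathcal E(\delta,V)}/Z_\beta(V).$$

The joint law is invariant under simultaneous permutations of the rows and the weights, so $\delta$ is uniform on $\mathcal D$.

Let $e(\beta)$ be the mean of $\mathcal E(\delta,V)=\operatorname{tr}P$, and let $\Phi(\beta)=\mathbb E\log Z_\beta(V)$. Then $\Phi'=-ke$ and $\Phi(1)\le Kk^2$. For fixed $\bar\beta>1$, Lemma 1 gives $\Phi(\bar\beta)\ge-o(k^2)$. Hence $\int_1^{\bar\beta}e(\beta)\,d\beta\le2Kk$ for large $k$, and we can choose $\beta\in[1,\bar\beta]$ with

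$$\beta\,\mathbb E\operatorname{tr}P\le\frac{2Kk}{\log\bar\beta}.\tag{4}$$

Almost everywhere, $\nabla_V\mathcal E=-2k^{-3/2}\Delta VY$ for a maximizer $Y$ in (2). So Lemma 2 applies with $\ell=4\beta Kk^{-1/2}$, and gives $G$ with $\mathbb E\|V-G\|\le8\beta K\sqrt k$.

By Facts 1 and 2 and $\operatorname{tr}\Delta=0$, with probability $1-o(1)$ we have $\|V\|,\|G\|\le2k$ and $\|G^T\Delta G\|\le C_0Kk^{3/2}$. On this event,

$$\|V^T\Delta V\|\le C_0Kk^{3/2}+4Kk\|V-G\|.$$

Apply Markov's inequality to $\|V-G\|$ and to $\operatorname{tr}P$, using (4). With probability at least $0.95$,

$$\|V-G\|\le C\beta\sqrt k,\qquad\|P\|\le C\beta,\qquad\operatorname{tr}P\le\frac{Ck}{\beta\log\bar\beta},$$

where $C$ does not depend on $\bar\beta$. Thus $\|P\|_F^2\le\|P\|\operatorname{tr}P\le C^2k/\log\bar\beta$. Taking $\bar\beta=\exp(C^2/\omega^2)$ proves (3). ∎

### C. Exact certificates

*Proof of Proposition 2:* Put

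$$N_2=\lfloor\epsilon k^2/8\rfloor,\qquad N=N_1+N_2,\qquad\nu=\frac{c_0}{2C_0},\qquad\omega=\frac{\nu\epsilon}{50}.$$

Take $(\delta^{(1)},G_1,V_1)$ and $P$ from Lemma 3, and condition on them. Set $A=P/(\omega\sqrt k)$ if (3) holds, and $A=0$ otherwise. Then $A\succeq0$, $\|A\|_F\le1$ and $\|A\|\le Ck^{-1/2}$.

For standard Gaussian $v\in\mathbb R^k$ define

$$q(v)=v^TAv-\operatorname{tr}A,\qquad h(v)=\tfrac14\big(\sin q(v)-\mathbb E\sin q\big).$$

Let $V_2$ be a fresh $N_2\times k$ Gaussian matrix with rows $v_i$. Given $V_2$, choose independent signs $\sigma_i\in\{\pm1\}$ with probabilities $(1+\sigma_ih(v_i))/2$. Since $\mathbb Eh=0$, the vector $\sigma$ is uniform on $\{\pm1\}^{N_2}$.

Since $|h|\le1/2$, the gradient of $\sum_i\log(1+\sigma_ih(v_i))$ is $V_2A$ multiplied on the left by a diagonal matrix of norm at most one. Lemma 2 with $\ell=\|A\|$ gives a Gaussian matrix $G_2$, independent of $\sigma$, with $\mathbb E\|V_2-G_2\|\le C\sqrt k$. The coupling can be chosen measurably in $A$ [20, Corollary 5.22].

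We next compute $\mathbb E[\sigma_iv_iv_i^T]=\frac14\mathbb E[\sin q(v)\,(vv^T-I)]$. In an eigenbasis of $A$, with eigenvalues $\alpha_j$, this matrix is diagonal by sign symmetry. We have

$$\chi:=\mathbb Ee^{\mathrm iq}=\prod_je^{-\mathrm i\alpha_j}(1-2\mathrm i\alpha_j)^{-1/2}=e^{-\|A\|_F^2}+O(\|A\|).$$

The $j$th diagonal entry is therefore

$$\frac14\operatorname{Im}\frac{2\mathrm i\alpha_j\chi}{1-2\mathrm i\alpha_j}=\frac{\alpha_j}2\Big(e^{-\|A\|_F^2}+O(\|A\|)\Big)\ge\frac{\alpha_j}6 .$$

By Fact 2, when (3) holds we have, with probability $1-o(1)$,

$$\nu\sum_i\sigma_iv_iv_i^T\succeq\frac{\nu N_2}6A-\nu C_0k^{3/2}I\succeq k^{3/2}\Big(P-\frac{c_0}2I\Big).\tag{5}$$

Now let $\delta=(\delta^{(1)},\nu\sigma)$. Stack $V_1,V_2$ to form $V$, and $G_1,G_2$ to form $G$. The conditional laws of $V_2$ and of $(\sigma,G_2)$ do not depend on the first triple, so properties 1 and 2 hold.

By the definition of $P$, the first $N_1$ rows contribute at least $k^{3/2}(c_0I-P)$ to $V^T\Delta V$. Adding (5) gives $V^T\Delta V\succeq\frac12c_0k^{3/2}I$. Together with (3) and Markov's inequality for $\|V_2-G_2\|$, this proves property 3. ∎

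## IV. Analysis of arbitrary methods

Planting $\delta$ and $-\delta$ gives the two inequalities in (1). We still need the $k^2$ equations $W^T\Delta W'=0$, and we need $W$ and $W'$ to lie in prescribed sets.

### A. Exact orthogonality

A block of $O(k)$ rows is enough to solve the equations.

**Lemma 4:** Let $m\ge9k$ be even, let $J=\operatorname{diag}(I_{m/2},-I_{m/2})$, and let $F$ be a $k\times k$ matrix with $\|F\|\le m/4$. There is a coupling of two $m\times k$ Gaussian matrices $B,B'$ such that, with probability $1-o(1)$,

$$B^TJB'=F,\qquad\|B^TJB\|,\|B'^TJB'\|\le C_0\sqrt{mk},\qquad\|B\|,\|B'\|\le2\sqrt m.$$

*Proof:* Let $[Q\ \ Q_\perp]$ be a uniform $m\times2k$ matrix with orthonormal columns. Independently, let $T$ have the law of $(Z^TZ)^{1/2}$ for an $m\times k$ Gaussian matrix $Z$. If $T\succeq\frac12\sqrt m\,I$, put $E=T^{-1}FT^{-1}$. Otherwise put $E=0$. In both cases $\|E\|\le1$, and the first case has probability $1-o(1)$ by Fact 1.

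Given $T$, the matrix $Q'=QE+Q_\perp(I-E^TE)^{1/2}$ has orthonormal columns and a rotation-invariant law. So it is uniform and independent of $T$. Hence $B=QT$ and $B'=JQ'T$ are both Gaussian. In the first case $B^TJB'=TET=F$. The norm bounds follow from Facts 1 and 2. ∎

### B. Certificate pairs in prescribed sets

We can now solve Problem 2 above the threshold.

**Proposition 3:** Let $n\ge(1/4+\epsilon)k^2$ and $1\le a\le ck$. Let $\mathcal A,\mathcal A'\subset\mathbb R^{n\times k}$ be Borel sets of Gaussian measure at least $e^{-a}$. There are $W\in\mathcal A$, $W'\in\mathcal A'$ and a diagonal matrix $\Delta$ satisfying (1), with

$$s\ge ck^{3/2},\qquad\|\Delta W\|,\|\Delta W'\|\le Ck,\qquad c\sqrt k\le\|\Delta\|\le C\sqrt k.$$

In addition, we can arrange either one of the following:

- (i) $\|W-W'\|\le C\sqrt{ak}$;
- (ii) $\|W^TW'\|\le C(\sqrt{nk}+ak)$, and all singular values of $W$ and $W'$ lie in $[\sqrt n/2,C\sqrt n]$.

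*Proof:* Put $t=\lceil12a\rceil$ and $m=\mu k$, where $\mu\ge10$ is an even integer fixed in Step 3. The constant in the hypothesis $a\le ck$ is chosen last, and we take it small enough that $a\le k$ and $tm\le\epsilon k^2/2$.

Call the last $tm$ rows of a matrix its *tail*, and divide them into $t$ blocks of $m$ rows. Call the other rows its *head*. The head has at least $\max\{N,n/2\}$ rows. The constants in Steps 1 and 2 do not depend on $\mu$.

*Step 1: Opposite plantings.* Take $(\delta,G)$ from Proposition 2. For (i), let $G'=G$. For (ii), let $G'$ be a Gaussian matrix independent of $(\delta,G)$. In both cases $(-\delta,G')$ has the same law as $(\delta,G)$.

Draw $V$ and $V'$ from the conditional law of the third member of the triple in Proposition 2, evaluated at $(\delta,G)$ and at $(-\delta,G')$ respectively. Then $V$ and $V'$ are each Gaussian.

To fill out the head, append one set of fresh Gaussian rows to both $G$ and $V$. Do the same for $G'$ and $V'$, using identical rows in case (i) and independent rows in case (ii). Pad $\delta$ with zeros and call the resulting diagonal matrix $\Delta_0$.

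By Proposition 2, Facts 1 and 2, and Chebyshev's inequality for $\operatorname{tr}\Delta_0$, the following bounds hold together with probability at least $3/4$, where $s=c_1k^{3/2}$:

$$\begin{gathered}V^T\Delta_0V\succeq4sI,\qquad V'^T\Delta_0V'\preceq-4sI,\qquad\|V-G\|,\|V'-G'\|\le C\sqrt k,\\\|\Delta_0G\|,\|\Delta_0G'\|\le Ck,\qquad\|G^T\Delta_0G'\|\le Ck^{3/2}.\end{gathered}\tag{6}$$

In case (ii) we may also include in this event that $\|G^TG'\|\le C_0\sqrt{nk}$ and that the singular values of $G,G'$ lie in $[0.6\sqrt n,2\sqrt n]$.

*Step 2: Choosing the heads.* By Fact 1, matrices whose tail has norm greater than $3\sqrt{tm}$ have measure at most $e^{-tm/2}\le e^{-a}/4$. Remove them from $\mathcal A$ and $\mathcal A'$, and pass to compact subsets of measure at least $e^{-a}/2$.

The *fiber* of a head is the set of tails that complete it to a member of $\mathcal A$. By Fubini's theorem, the heads whose fiber has measure at least $e^{-a}/4$ form a set of measure at least $e^{-a}/4$. The same holds for $\mathcal A'$.

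By Fact 3, some outcome of the event in Step 1 admits such heads $H$ and $H'$ with

$$\|H-V\|_F,\ \|H'-V'\|_F\le6\sqrt a.$$

Fix this outcome, and let $\mathcal F,\mathcal F'$ be the two fibers. Replacing $V,V'$ by $H,H'$ changes each of the first two matrices in (6) by at most $Ck\sqrt a$ in norm. This is at most $s$ if the constant in $a\le ck$ is small enough. Hence

$$H^T\Delta_0H\succeq3sI,\qquad H'^T\Delta_0H'\preceq-3sI.\tag{7}$$

Also $\|H-G\|,\|H'-G'\|\le C\sqrt k$. Expanding around $G,G'$ and using (6) gives

$$\|\Delta_0H\|,\|\Delta_0H'\|\le Ck,\qquad\|H^T\Delta_0H'\|\le C_2k^{3/2}.\tag{8}$$

*Step 3: Choosing the tails.* Let $\mathcal F_j$ be the projection of $\mathcal F$ onto block $j$. Since $\mathcal F\subset\prod_j\mathcal F_j$, the number of $j$ for which $\mathcal F_j$ has measure less than $2/3$ is at most

$$\frac{a+\log4}{\log(3/2)}<6a.$$

The same holds for $\mathcal F'$. As $t\ge12a$, there is one block $j$ for which both $\mathcal F_j$ and $\mathcal F_j'$ have measure at least $2/3$.

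Put $\tau=4C_2\sqrt k/\mu$ and $F=-H^T\Delta_0H'/\tau$. By (8), $\|F\|\le m/4$. In the coupling of Lemma 4, with probability at least $1/3-o(1)$ we have $B\in\mathcal F_j$, $B'\in\mathcal F_j'$, and all the conclusions of that lemma. Fix such a pair and extend it to tails in $\mathcal F$ and $\mathcal F'$. With the heads $H,H'$, this gives $W\in\mathcal A$ and $W'\in\mathcal A'$.

Let $\Delta$ equal $\Delta_0$ on the head, $\tau J$ on block $j$, and zero on the other blocks. Then

$$W^T\Delta W'=H^T\Delta_0H'+\tau B^TJB'=0.$$

Block $j$ changes each matrix in (7) by at most

$$\tau C_0\sqrt{mk}=4C_0C_2k^{3/2}/\sqrt\mu$$

in norm. We fix $\mu$ so that this is at most $s$, and (1) follows.

Moreover $\|\Delta\|=\tau$ for large $k$, and $\|\Delta W\|,\|\Delta W'\|\le Ck+2\tau\sqrt m=O(k)$. In case (i), $G=G'$, so

$$\|W-W'\|\le\|H-H'\|+6\sqrt{tm}\le C\sqrt{ak}.$$

In case (ii), expanding around $G,G'$ gives

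$$\|W^TW'\|\le\|H^TH'\|+9tm\le C(\sqrt{nk}+ak).$$

Finally, $\sigma_{\min}(W)\ge\sigma_{\min}(H)\ge0.6\sqrt n-C\sqrt k\ge\sqrt n/2$ and $\|W\|\le\|H\|+3\sqrt{tm}\le C\sqrt n$. The same bounds hold for $W'$. ∎

### C. Proofs of the main results

*Proof of Theorem 1:* Let $\mathcal A$ be the set of rank $k$ matrices $W$ with $\ker W^T\in\mathcal R$, and define $\mathcal A'$ similarly. Their Gaussian measures equal the Haar measures of $\mathcal R$ and $\mathcal R'$.

Suppose these measures are at least $e^{-a}$, with $a$ in the range of Proposition 3. Apply case (i), and then Proposition 1. We have $\Lambda\le C\sqrt k$, so

$$\frac{8\Lambda\rho^2}{s}\le C_3a,\qquad\frac{\|\Delta\|}{4\Lambda}\ge c.$$

Enlarge $C_3$ so that $a=\kappa/C_3$ is admissible for every $\kappa\in[C_3,k]$. This choice of $a$ proves the theorem. ∎

*Proof of Theorem 2:* Argue in the same way using case (ii) with $a=\sqrt k$. Now $\rho\le C\sqrt n$, so $8\Lambda\rho^2/s\le Cn/k$. Furthermore,

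$$\|\Pi_{\mathcal U^\perp}\Pi_{\mathcal U'^\perp}\|\le\frac{\|W^TW'\|}{\sigma_{\min}(W)\sigma_{\min}(W')}\le\frac{C(\sqrt{nk}+k^{3/2})}{n}=O(k^{-1/2}).\qquad∎$$

*Proof of Corollary 1:* Let $\mathcal R$ be the set of $\mathcal U$ such that $\|\hat L(D+L)-L\|<c/2$ for all $(D,L)\in\mathcal M_\kappa(\mathcal U)$. Its complement is a projection of a Borel set. So $\mathcal R$ is measurable and contains a Borel set of the same measure.

By the triangle inequality, $\mathcal R$ contains no $(\kappa,c)$-confusable pair. Theorem 1 then shows that its measure is less than $e^{-c\kappa}$. Every recoverable subspace belongs to $\mathcal R$, so taking $\kappa=k$ gives the last claim. ∎

*Proof of Corollary 2:* Put $\eta=e^{-c\kappa}$. The relation of $(\kappa,c)$-confusability is closed, because the models range over a compact set on which the rank of $L$ is constant. For a closed set $\mathcal R$, let $\mathcal N(\mathcal R)$ be the closed set of subspaces confusable with a member of $\mathcal R$.

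If $\mathbb P(\mathcal R)\ge\eta$, then Theorem 1 shows that the complement of $\mathcal N(\mathcal R)$ has measure less than $\eta$. So every closed $\mathcal R$ satisfies

$$\mathbb P(\mathcal R)\le\mathbb P(\mathcal N(\mathcal R))+\eta.$$

By Strassen's theorem [22, Theorem 11], this condition yields a coupling of two uniform subspaces that are confusable with probability at least $1-\eta$. On that event, select the two models measurably from the compact set of admissible choices. Otherwise take $(I,\Pi_{\mathcal U})$ and $(I,\Pi_{\mathcal U'})$. ∎

## V. Conclusion

We have shown that $k\sim2\sqrt n$ is the information-theoretic threshold for recovering a uniformly random subspace in the Frisch scheme. A method that works at smaller corank must use more about the signal covariance than the law of its column space, and a large constant bound on its condition number is not enough.

Two questions remain open. One is to find the threshold for each fixed condition number $\kappa$. Our results, with [6], [7], [8], show that it approaches $k^2/4$ as $\kappa$ grows. The other is whether a method allowed to output a short list of decompositions can pass $k^2/4$, since our construction produces only two at a time.
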